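\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Hole}{\mathrm{Hole}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\noindent{\large\bf Hole probabilities of real submanifolds: a symplectic dichotomy for Gaussian random holomorphic sections}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract}\par
We estimate the probability that a Gaussian random SU($m+1$) polynomial of degree $N$, or a Gaussian section of the $N$th power of a positive line bundle, has no zeros on a compact connected submanifold $K$ of real dimension $d\ge2$. In the degrees where this probability is not zero, minus its logarithm has order $N^{d/2}$ if $K$ is isotropic for the curvature form. If $K$ is real analytic and not isotropic, the order is $N^{k+1}$, where $k$ is the largest dimension of the complex span of a tangent space of $K$. When $K$ is real analytic and Lagrangian for some K\"ahler form in the curvature class, we find the exact constant at speed $N^{m+1}$, as the solution of a variational problem over such forms. In that case we also find the limit of the zeros conditioned on the hole.

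\section{Introduction and notation}

A set is a hole for a random holomorphic function if it contains none of its zeros. Sodin and Tsirelson \cite{ST} found the order of decay of the hole probability for large disks in $\C$. Zrebiec \cite{Zr} showed that a ball is a hole for an SU($m+1$) polynomial with probability between $e^{-CN^{m+1}}$ and $e^{-cN^{m+1}}$. Shiffman, Zelditch and Zrebiec \cite{SZZ} treated open sets and arbitrary positive line bundles, and asked whether there is an exact rate. Exact rates have been found in one variable \cite{Ni,ZZ} and for large polydisks \cite{Zh}. The zeros conditioned on a hole have been described in one variable \cite{GN,DGW}; the higher dimensional question is Problem 4.14 of \cite{MV}.

These results concern holes with interior. A zero set has real codimension two, however, so in several variables every submanifold of dimension at least two has a nontrivial hole probability. We show that its order of decay is governed by symplectic geometry.

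Let $(L,h)$ be a positive line bundle over a compact connected complex manifold $(M,J)$ of dimension $m$, with K\"ahler form $\omega=c_1(L,h)$. Give $H_N=H^0(M,L^N)$ the norm $\|s\|^2=N^m\int_M|s|^2\omega^m/m!$, and let
$$\psi_N=\sum_j\alpha_jS_j ,$$
where $\{S_j\}$ is an orthonormal basis and the $\alpha_j$ are independent standard complex Gaussians. For $\mathcal O(1)\to\C P^m$ with the Fubini--Study metric this is a constant multiple of the SU($m+1$) polynomial. Let $Z_N$ be the zero set of $\psi_N$, and put
$$u_N=\tfrac1N\log|\psi_N|^2,\qquad d^c=\tfrac{i}{4\pi}(\bar\partial-\partial),\qquad\omega_u=\omega+dd^cu .$$
Then $\omega_{u_N}=\frac1N[Z_N]$. Throughout, $c$ and $C$ are positive constants independent of $N$, and $N$ is large.

Let $K\subset M$ be a compact connected $C^\infty$ submanifold, with or without boundary, of real dimension $d\ge2$. Set
$$\Hole_{N,K}=\{Z_N\cap K=\emptyset\},\qquad k=\max_{x\in K}\dim_\C(T_xK+JT_xK).$$
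Thus $d/2\le k\le\min(d,m)$. We call $K$
\begin{itemize}
\item \emph{isotropic} if the pullback $\omega|_K$ is zero, and \emph{Lagrangian} if also $d=m$;
\item \emph{analytic} if it lies in a real analytic submanifold of dimension $d$;
\item \emph{generic} if $T_xK+JT_xK=T_xM$ for all $x\in K$.
\end{itemize}
Let $\cN_K$ be the set of $N\ge1$ for which some element of $H_N$ has no zero on $K$. For other $N$ the hole event is empty. If $K\subset\C^m\subset\C P^m$, then $\cN_K$ contains every $N$.

Almost surely $Z_N$ meets $K$ transversally, so an orientation of $K$ orients $Z_N\cap K$. Our first result is a large deviation estimate for this signed intersection.

\begin{theorem}\label{flux}
Let $K$ be oriented, and either analytic or generic. For every smooth $(d-2)$-form $\beta$ compactly supported in $K\setminus\partial K$ and every $\Delta>0$ there is $c>0$ such that, for large $N$,
$$\Big|\int_{Z_N\cap K}\beta-N\int_K\omega\wedge\beta\Big|\le\Delta N$$
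outside an event of probability at most $e^{-cN^{k+1}}$.
\end{theorem}

This rules out a hole only if $\omega|_K\ne0$, and the isotropic case is indeed different.

\begin{theorem}\label{order}
The following hold for all large $N\in\cN_K$.

\noindent{\rm(i)} If $K$ is isotropic, then
$$e^{-CN^{d/2}}\le\Prob(\Hole_{N,K})\le e^{-cN^{d/2}}.$$
{\rm(ii)} If $K$ is not isotropic, and is either analytic or generic, then
$$e^{-CN^{k+1}}\le\Prob(\Hole_{N,K})\le e^{-cN^{k+1}}.$$
In case {\rm(i)}, a large $N$ lies in $\cN_K$ exactly when $L^N|_K$ is topologically trivial, which holds for all multiples of some integer.
\end{theorem}

The ball of \cite{Zr} has $d=2m$ and $k=m$. For an example with $d=2$, take SU(3) polynomials and the flat disks
$$D_a=\{(\zeta,a\bar\zeta):|\zeta|\le1\}\subset\C^2,\qquad a\ge0 .$$
The order of $-\log\Prob(\Hole_{N,D_a})$ is $N^2$ for $a=0$, it is $N$ for $a=1$, and it is $N^3$ for every other $a$. Similarly, for $m\ge2$ the amoeba of an SU($m+1$) polynomial misses a given point of $\R^m$ with probability $e^{-\Theta(N^{m/2})}$, and misses a given segment with probability $e^{-\Theta(N^{m+1})}$.

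The next theorem explains the jump. To avoid $K$, the zeros imitate a different K\"ahler form, for which $K$ is Lagrangian. Put
$$\cH_K=\{\phi\in C^\infty(M):\ \omega_\phi>0,\ \ \omega_\phi|_K=0,\ \ \max\phi=0\},$$
let $\overline{\cH}_K$ be its closure in $L^1(M)$, and let
$$E(\phi)=\frac1{(m+1)!}\sum_{j=0}^m\int_M\phi\,\omega_\phi^j\wedge\omega^{m-j}$$
be the Monge--Amp\`ere energy. Its extension to all $\omega$-plurisubharmonic ($\omega$-psh) functions is recalled in Section 5.

\begin{theorem}\label{exact}
Let $K$ be analytic of dimension $d=m$, and suppose $\cH_K\neq\emptyset$.

\noindent{\rm(i)} The set $\cN_K$ is infinite, and
$$\lim_{N\to\infty,\ N\in\cN_K}\frac{\log\Prob(\Hole_{N,K})}{N^{m+1}}=\sup_{\phi\in\cH_K}E(\phi).$$
{\rm(ii)} $E$ has a unique maximizer $u_K$ on $\overline{\cH}_K$. Conditioned on $\Hole_{N,K}$, with $N\in\cN_K$ large, the current $\frac1N[Z_N]$ lies in any given weak neighborhood of $T_K=\omega_{u_K}$ with probability at least $1-e^{-cN^{m+1}}$.

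\noindent{\rm(iii)} Suppose $K$ is not Lagrangian for $\omega$. Then the limit in {\rm(i)} is negative. The measure $T_K^m$ vanishes on the nonempty open set $\{u_K<0\}\setminus K$, and gives positive mass to $K$.
\end{theorem}

The hypothesis $\cH_K\ne\emptyset$ forces $K$ to be totally real. For a totally real $K\subset\C P^m$ without boundary it is equivalent to rational convexity, by a theorem of Duval and Sibony \cite{DS} in the projective form due to Guedj \cite{Gu}. Theorem \ref{exact} is therefore a quantitative form of that theorem: the K\"ahler forms that make $K$ Lagrangian determine how many hypersurfaces avoid $K$. It applies to $D_a$ for all $a>0$, and to the image of $\R P^m$ under any projective transformation. Part (iii) is an analogue of the forbidden region of \cite{GN}.

The regularity hypothesis in Theorem \ref{order}(ii) cannot be dropped.

\begin{proposition}\label{smooth}
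There is a $C^\infty$ totally real disk $K\subset\C^4$, with $\omega|_K$ nowhere zero, such that for SU(5) polynomials $\Prob(\Hole_{N,K})\ge\exp(-N^{1+o(1)})$ along a sequence $N\to\infty$.
\end{proposition}

We do not prove that $N^{-d/2}\log\Prob(\Hole_{N,K})$ converges in the isotropic case, and we obtain exact constants only under the hypotheses of Theorem \ref{exact}.

Several ideas come from earlier work. Hypersurfaces avoiding an isotropic submanifold were constructed by Auroux, Gayet and Mohsen \cite{AGM}; Lemma \ref{state} is a version of their construction, using the states of \cite{BPU}. Lemma \ref{Lp} adapts \cite{SZZ}. The combination of a barrier with Gaussian concentration is modeled on \cite{NS}. Theorem \ref{exact} uses the volume asymptotics of \cite{BB} and a gluing device from \cite{BK}. The two key lemmas, in Sections 4 and 5, address the difficulty specific to thin holes: zeros that miss $K$ can still accumulate on it, so the support of the limit current need not avoid $K$.

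\section{The Szeg\H o kernel and isotropic submanifolds}

Let $P_N(z,w):L^N_w\to L^N_z$ be the reproducing kernel of $H_N$, which is also the covariance of $\psi_N$. We use the standard estimates \cite{MM,MM2}
\begin{align}
|P_N(z,w)|&\le Ce^{-c\sqrt N\dist(z,w)},\label{far}\\
P_N(z,w)&=\big(e^{-\pi N\dist(z,w)^2/2}+o(1)\big)\,\mathcal T_{z,w}.\label{near}
\end{align}
The second holds uniformly when $\sqrt N\dist(z,w)$ is bounded, and $\mathcal T_{z,w}$ is parallel transport along the geodesic from $w$ to $z$. In particular $\sup_M|s|\le2\|s\|$.

On a ball of radius $2N^{-1/2}$, the bundle $L^N$ has a holomorphic frame of length between $1/C$ and $C$. The sub-mean value inequality therefore gives
\begin{equation}\label{mean}
\sup_{B(z,N^{-1/2})}|s|^2\le CN^m\int_{B(z,2N^{-1/2})}|s|^2\omega^m .
\end{equation}
Taking expectations, we find a constant $A_0$ such that for all $z$
\begin{equation}\label{half}
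\Prob\Big(\sup_{B(z,N^{-1/2})}|\psi_N|\le A_0\Big)\ge\tfrac12 .
\end{equation}

We also need the following facts on Gaussian measures. Part (ii) is Royen's correlation inequality \cite{Ro}, and the others are classical.

\begin{proposition}\label{Gauss}
Let $B,B'\subset H_N$ be convex and symmetric about $0$.

\noindent{\rm(i)} $\Prob(\psi_N\in\sigma+B)\ge e^{-\|\sigma\|^2}\Prob(\psi_N\in B)$ for all $\sigma\in H_N$.

\noindent{\rm(ii)} $\Prob(\psi_N\in B\cap B')\ge\Prob(\psi_N\in B)\Prob(\psi_N\in B')$.

\noindent{\rm(iii)} If $G$ is $\Lambda$-Lipschitz and $t>0$, then $\Prob(G\le\mathbb EG-t)\le e^{-t^2/\Lambda^2}$.

\noindent{\rm(iv)} $\Prob(\|\psi_N\|>t)\le2^{\dim H_N}e^{-t^2/2}$, where $\dim H_N=O(N^m)$.
\end{proposition}

\begin{lemma}\label{state}
Let $K$ be isotropic. For all large $N$ such that $L^N|_K$ is topologically trivial, there is $\sigma\in H_N$ with
$$|\sigma|\ge c\ \text{ on }K,\qquad|\sigma|\le C\ \text{ on }M,\qquad\|\sigma\|^2\le CN^{d/2}.$$
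\end{lemma}

\begin{proof}
Take a smooth unit section $\tau$ of $L^N|_K$ and write $\nabla\tau=2\pi i\gamma\otimes\tau$. The real form $\gamma$ is closed, because $\omega|_K=0$. Fix closed forms $\gamma_j$ with integer periods that give a basis of $H^1(K,\R)$, and write $\gamma=\sum a_j\gamma_j+df$. The form $\sum\lfloor a_j\rfloor\gamma_j+df$ equals $\frac1{2\pi i}dg/g$ for some $g:K\to S^1$. Replacing $\tau$ by $\tau/g$, we get $|\nabla\tau|\le C$. Define
$$\sigma(z)=N^{d/2}\int_KP_N(z,y)\tau(y)\,dV_K(y).$$
By \eqref{far}, $|\sigma|\le C$. The reproducing property then gives $\|\sigma\|^2=N^{d/2}\int_K\langle\sigma,\tau\rangle\,dV_K\le CN^{d/2}$.

Let $x,y\in K$ with $\ell=\dist(x,y)\le AN^{-1/2}$. Join them by a segment in one of finitely many charts of $K$. This curve has bounded curvature, so together with the geodesic of $M$ from $y$ to $x$ it bounds a surface of area $O(\ell^3)$. Hence
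$$\mathcal T_{x,y}\tau(y)=\tau(x)+O(\ell+N\ell^3)=\tau(x)+o(1).$$
The points $y$ with $\dist(x,y)>AN^{-1/2}$ contribute $O(e^{-cA})$ to $\sigma(x)$. Since $A$ is arbitrary, \eqref{near} gives, uniformly in $x\in K$,
$$\langle\sigma(x),\tau(x)\rangle=N^{d/2}\int_Ke^{-\pi N\dist(x,y)^2/2}\,dV_K(y)+o(1).$$
The main term is bounded below by a positive constant.
\end{proof}

\section{Large deviations of the maximum on a submanifold}

Suppose $K$ is analytic. Each real analytic local parametrization near a point of $K$ extends to a holomorphic map $\iota$ from a ball in $\C^d$ to $M$. At a real point mapped to $x\in K$, its rank is $\dim_\C(T_xK+JT_xK)$. By the identity theorem and the connectedness of $K$, every such $\iota$ has maximal rank $k$. This rank is attained on a dense open subset of the ball, and also on a dense set of real points.

\begin{lemma}\label{Lp}
Let $\iota$ be a holomorphic map of maximal rank $k\ge1$ from a ball $\Omega'$ to $M$. For $\Omega\Subset\Omega'$, $1\le p<\infty$ and $\delta>0$,
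$$\Prob\big(\|u_N\circ\iota\|_{L^p(\Omega)}\ge\delta\big)\le e^{-cN^{k+1}}.$$
\end{lemma}

\begin{proof}
Let $B\Subset\Omega'$ be a ball. Its image contains a $k$-dimensional complex submanifold. So for any fixed $A$ it contains $n\ge cN^k$ points at mutual distances at least $AN^{-1/2}$. If $A$ is large, \eqref{far} and \eqref{near} show that the values of $\psi_N$ at these points, in unit frames, have covariance matrix at least $\frac12I$. Their joint density is then at most $(2/\pi)^n$. Hence for every $\eps>0$,
\begin{equation}\label{max}
\Prob\big(\sup_Bu_N\circ\iota\le-\eps\big)\le(2e^{-\eps N})^n\le e^{-cN^{k+1}}.
\end{equation}
By Proposition \ref{Gauss}(iv), the event $\sup_Mu_N>\eps$ satisfies the same bound.

Let $B_1,B_2,\ldots\Subset\Omega'$ be balls forming a base of the topology. Suppose that functions $W_l$ are $\iota^*\omega$-psh and satisfy
\begin{equation}\label{cond}
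W_l\le1/l,\qquad\sup_{B_j}W_l\ge-1/l\quad(j\le l).
\end{equation}
By compactness for psh functions \cite[Chapters 3 and 4]{Ho}, each subsequence has a further subsequence converging in $L^p_{loc}$ to an upper semicontinuous $W\le0$. By Hartogs' lemma $W$ vanishes somewhere in each $\overline B_j$. The closed set $\{W\ge0\}$ is thus dense, and $W=0$.

Consequently there is a fixed $l$ for which \eqref{cond} implies $\|W_l\|_{L^p(\Omega)}<\delta$. Now apply \eqref{max} to $B_1,\dots,B_l$ with $\eps=1/l$.
\end{proof}

The next lemma shows that the exponent in \eqref{max} is the right one.

\begin{lemma}\label{small}
{\rm(i)} Let $0<\eps<1$ and $r\ge1$. Suppose that $\sup_K|s|\le\eps N^{-m}\|s\|$ on a subspace of $H_N$ of codimension at most $r$. Then
$$\Prob\big(\sup_K|\psi_N|<\eps\big)\ge\tfrac12\big(\eps^2/(32r)\big)^r .$$
{\rm(ii)} If $K$ is analytic or generic, then for every $a>0$
$$\Prob\big(\sup_K|\psi_N|<e^{-aN}\big)\ge e^{-CN^{k+1}}.$$
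\end{lemma}

\begin{proof}
(i) The component of $\psi_N$ in the subspace has norm at most $N^m/2$ with probability at least $\frac12$. Independently, each orthonormal coordinate of the other component has modulus less than $\eps/(4\sqrt r)$ with probability at least $\eps^2/(32r)$. Together these events give $\sup_K|\psi_N|<\eps$.

(ii) If $k=m$, apply (i) to the zero subspace. Otherwise $K$ is analytic. Cover it by finitely many sets $\iota_j(B(a_j,r_j))$, where $\iota_j$ is a complexified parametrization that has rank $k$ at $a_j$ and maps $\overline B(a_j,3r_j)$ into a chart trivializing $L$.

Consider the sections $s$ for which every $s\circ\iota_j$ vanishes to order $\nu$ at $a_j$. By the constant rank theorem, $s\circ\iota_j$ depends on only $k$ coordinates near $a_j$. So this subspace has codimension at most $C\nu^k$. On it, Schwarz's lemma gives $\sup_K|s|\le3^{-\nu}e^{CN}\|s\|$. Take $\nu$ to be a large multiple of $N$ and apply (i).
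\end{proof}

\section{First key lemma}

Lemma \ref{Lp} controls $u_N$ only in the mean. We need to control its normal derivatives along $K$, which record the winding of $\psi_N$. We do this by convexity.

Write points of $\C^d$ as $x+iy$. For $b\in\R^d$, let $\Delta_b=(b\cdot\partial_x)^2+(b\cdot\partial_y)^2$. Call a family $R_b$ of linear differential operators of order at most two \emph{flat} if its coefficients are smooth in $(x,y,b)$ and vanish to infinite order on $\{y=0\}$.

\begin{lemma}\label{trace}
Let $W_n$ be smooth real functions on an open set $\Omega\subset\C^d$, with $W_n\to0$ in $L^{2d}_{loc}$. Suppose that
\begin{equation}\label{ineq}
\Delta_bW_n\ge-C+R_bW_n\qquad(|b|\le1),
\end{equation}
where $C$ and the flat family $R_b$ do not depend on $n$. Then the restrictions of $W_n$ and of each $\partial W_n/\partial y_j$ to $\Omega\cap\R^d$ tend to $0$ as distributions.
\end{lemma}

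\begin{proof}
Let $\chi\ge0$ be a test function on $\Omega\cap\R^d$. Let $\rho$ be a smooth probability density compactly supported in the unit ball of $\R^d$, with barycenter $a$. For small real $r$ set
$$F_n(r)=\iint\chi(x)\,W_n(x+irb)\,\rho(b)\,dx\,db .$$
For $r\ne0$, H\"older's inequality and the substitution $y=rb$ give
\begin{equation}\label{hold}
\int_{\operatorname{supp}\chi}\int|W_n(x+irb)|\rho(b)\,db\,dx\le C|r|^{-1/2}\|W_n\|_{L^{2d}},
\end{equation}
with the norm taken over a fixed compact set. In particular $F_n(r)\to0$ for $r\neq0$.

By \eqref{ineq} and integration by parts in $x$,
$$F_n''(r)\ge-C-\iint\big((b\cdot\partial_x)^2\chi\big)W_n\,\rho\,dx\,db+\iint\chi\,(R_bW_n)\,\rho\,dx\,db .$$
The first integral is $O(|r|^{-1/2})$ by \eqref{hold}. The second is a sum of terms
$$\iint\Big[\chi(x)|r|^{-d}\rho(y/r)\,e_\nu(x,y,y/r)\Big]\partial^\nu W_n\,dx\,dy,\qquad|\nu|\le2,$$
where the $e_\nu$ are the coefficients of $R_b$. The bracket is supported in $|y|\le|r|$, so by flatness it is bounded in $C^2$ uniformly in $r$. Integration by parts bounds these terms by $C\|W_n\|_{L^1}$.

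Thus $F_n''\ge-C|r|^{-1/2}$, and $G_n=F_n+C'|r|^{3/2}$ is convex for some $C'$ independent of $n$. For small $r>0$, convexity gives
$$2G_n(r)-G_n(2r)\le G_n(0)\le\tfrac12\big(G_n(r)+G_n(-r)\big),$$
$$\frac{G_n(0)-G_n(-r)}r\le G_n'(0)\le\frac{G_n(r)-G_n(0)}r .$$
Let $n\to\infty$ and then $r\to0$. We obtain $G_n(0)\to0$ and $G_n'(0)\to0$, that is,
$$\int_{\R^d}\chi W_n\,dx\to0,\qquad\int_{\R^d}\chi\,(a\cdot\partial_y)W_n\,dx\to0 .$$
The possible barycenters $a$ span $\R^d$, and every real test function is a difference of nonnegative ones.
\end{proof}

\section{Second key lemma}

In this section $K$ satisfies the hypotheses of Theorem \ref{exact}. We give the $\omega$-psh functions the $L^1$ topology. The map $u\mapsto\sup u$ is continuous, and $\{u:\sup u=0\}$ is compact. The energy is extended by
$$E(u)=\inf\{E(g):\ g\ge u,\ g\text{ smooth and }\omega\text{-psh}\}.$$
We use the following known results.

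\begin{itemize}
\item[(E1)] $E$ is nondecreasing, concave and upper semicontinuous, and $E(u+t)=E(u)+t\int_M\omega^m/m!$ for constants $t$ \cite{BBGZ}.
\item[(E2)] If $E(u)>-\infty$, then $u$ has zero Lelong numbers, and the non-pluripolar measure $\omega_u^m$ has mass $\int_M\omega^m$ \cite{GZ}.
\item[(E3)] If $E(w)>-\infty$, then up to constants $w$ is the only maximizer of $v\mapsto E(v)-\int v\,\omega_w^m/m!$ among functions of finite energy \cite[Theorem A]{BBGZ}.
\item[(E4)] If $u_n\to u$ and $E(u_n)\to E(u)>-\infty$, then $\omega_{u_n}^m\to\omega_u^m$ weakly \cite[Section 2]{BBEGZ}.
\item[(E5)] For a smooth $\omega$-psh function $g$, let $\mathcal B_N(g)=\{s\in H_N:|s|^2\le e^{Ng}\}$. Then \cite[Theorem A]{BB}
$$\log\operatorname{vol}\mathcal B_N(g)-\log\operatorname{vol}\mathcal B_N(0)=N^{m+1}\big(E(g)+o(1)\big).$$
\end{itemize}
The set $\mathcal B_N(0)$ lies between the balls of radii $\frac12$ and $CN^{m/2}$ in $H_N$. So $\log\operatorname{vol}\mathcal B_N(0)=O(N^m\log N)$, and this term may be dropped from (E5).

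Fix $\phi_*\in\cH_K$ and a constant $C_*$ with $C_*\omega_{\phi_*}\ge2\omega$. Suppose $v$ is smooth, $\omega_v|_K=0$, and $\omega_v\ge-\delta\omega$ with $\delta>0$ small. Then
\begin{equation}\label{mix}
v'=(1-C_*\delta)v+C_*\delta\phi_*\qquad\text{satisfies}\qquad v'-\max v'\in\cH_K .
\end{equation}
By Richberg's theorem (see \cite[Lemma 3.4]{BGS}), a continuous $\omega$-psh function that is smooth near $K$ is a uniform limit of smooth functions $v$ that agree with it near $K$ and satisfy $\omega_v\ge-\delta\omega$, with $\delta\to0$. Together with \eqref{mix} this gives:
\begin{itemize}
\item[(R)] If $v$ is continuous and $\omega$-psh, $\max v=0$, $v$ is smooth near $K$, and $\omega_v|_K=0$, then $v\in\overline{\cH}_K$.
\end{itemize}

We shall bound the hole probability from below using $\sup_{\cH_K}E$, and from above using $\max_{\overline{\cH}_K}E$. As $E$ is only upper semicontinuous, these could differ. The next lemma shows that they do not. Its proof smooths only in directions tangent to $K$, which keeps $K$ Lagrangian.

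\begin{lemma}\label{gap}
Let $u\in\overline{\cH}_K$ have finite energy. For each $\eps>0$ there is $\phi\in\cH_K$ with $\phi\ge u-\eps$. Consequently $\sup_{\cH_K}E=\max_{\overline{\cH}_K}E$.
\end{lemma}

\begin{proof}
For a function $f$, write $f^r(z)=\sup_{B(z,r)}f$.

\emph{Step 1.} As in \cite{BK}, for every fixed $A>1$,
\begin{equation}\label{lelong}
u^{A\eta}-u^{\eta/A}\to0\quad\text{uniformly on $M$ as }\eta\to0 .
\end{equation}
It suffices to check this for a local psh potential $w$ of $\omega_u$ and for Euclidean balls. Since $w^r$ is convex in $\log r$, for a fixed small $R$ we have
$$0\le w^{A\eta}-w^{\eta/A}\le2\log A\cdot\frac{w^R-w^{A\eta}}{\log R-\log(A\eta)} .$$
The quotient is continuous in $z$. As $\eta\downarrow0$ it decreases to the Lelong number, which is $0$ by (E2). Dini's theorem gives \eqref{lelong}.

\emph{Step 2.} We construct an open cover $U_0,\dots,U_l$ of $M$, with $\overline U_j\cap K=\emptyset$ for $j\ge1$, and the following data near each $\overline U_j$:
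\begin{itemize}
\item a smooth function $\varphi_j$ with $dd^c\varphi_j=\omega$;
\item a holomorphic map $(z,t)\mapsto\Phi^j_t(z)\in M$, for small $t\in\C^q$, such that $\Phi_0^j$ is the identity and $t\mapsto\Phi_t^j(z)$ is a submersion.
\end{itemize}
We also construct a smooth probability density $\rho$, compactly supported in the unit ball of $\R^q$, such that
\begin{equation}\label{keep}
\Phi^0_{\eta t}(K)\subset K\qquad\text{for $t\in\operatorname{supp}\rho$ and small $\eta>0$}.
\end{equation}

The form $\omega|_K=-(dd^c\phi_*)|_K$ is exact, so $\omega$ is exact near $K$. Being totally real, $K$ has a basis of Stein neighborhoods. Solving $\bar\partial$ on one of them gives $\varphi_0$.

Let $\tilde K\supset K$ be a totally real analytic submanifold of dimension $m$. Embed $M$ real analytically in $\R^{q-1}$, and let $\pi$ be the nearest point projection to $\tilde K$, defined near $K$. By Weierstrass approximation there is a polynomial vector field $X$ whose component tangent to $\tilde K$ points strictly into $K$ along $\partial K$. For $x\in\tilde K$ near $K$ and small $t=(t_1,t')\in\R\times\R^{q-1}$, put
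$$\Phi_t^0(x)=\pi\big(x+t_1X(x)+t'\big).$$
Then \eqref{keep} holds if $\rho$ is supported in a sufficiently narrow cone $\{|t'|<ct_1\}$.

The manifold $\tilde K\times\R^q$ is totally real of maximal dimension in $M\times\C^q$. So this real analytic map extends holomorphically to a neighborhood of $K\times\{0\}$, and $\Phi_0^0$ is the identity by uniqueness. At $(x,0)$ its $t$-derivative has image $T_xK+JT_xK=T_xM$. Let $U_0$ be a small neighborhood of $K$. Cover $M\setminus U_0$ by small coordinate balls, and on them let $\Phi_t^j$ be translation by $(t_1,\dots,t_m)$.

\emph{Step 3.} There is $A>1$ such that for $z\in\overline U_j$ and small $\eta$,
$$B(z,2\eta/A)\subset\{\Phi^j_{\eta t}(z):|t|<1\},\qquad\{\Phi^j_{\eta t}(z):|t|<2\}\subset B(z,A\eta/2),$$
where $t$ is complex. For each $\eta$ choose $\phi_\eta\in\cH_K$ so close to $u$ in $L^1$ that
\begin{equation}\label{close}
(\phi_\eta)^{A\eta/2}\le u^{A\eta}+\eta,\qquad(\phi_\eta)^{2\eta/A}\ge u^{\eta/A}-\eta\qquad\text{on }M .
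\end{equation}
This is possible because $M$ is compact, the supremum over a closed ball is upper semicontinuous on $\omega$-psh functions (Hartogs' lemma), and the supremum over an open ball is lower semicontinuous. Near $\overline U_j$ define
$$v_j(z)=\int_{\R^q}(\phi_\eta+\varphi_j)\big(\Phi^j_{\eta t}(z)\big)\rho(t)\,dt-\varphi_j(z).$$
This function is smooth, and $\omega_{v_j}=\int(\Phi_{\eta t}^j)^*\omega_{\phi_\eta}\,\rho(t)\,dt\ge0$. By \eqref{keep}, $\omega_{v_0}|_K=0$.

We claim that $v_j-u^\eta\to0$ uniformly on $\overline U_j$. Take $\eta_n\to0$ and $z_n\in\overline U_j$, and consider the smooth psh functions
$$W_n(t)=(\phi_{\eta_n}+\varphi_j)\big(\Phi^j_{\eta_nt}(z_n)\big)-\varphi_j(z_n)-u^{\eta_n}(z_n),\qquad t\in\C^q,\ |t|<2 .$$
By \eqref{lelong} and \eqref{close}, $\sup W_n\le o(1)$ and $\sup_{|t|<1}W_n\ge-o(1)$. Every subsequential limit is thus a nonpositive psh function vanishing at an interior point, and so is zero. Hence $W_n\to0$ in every $L^p_{loc}$ with $p<\infty$. Lemma \ref{trace}, with $R_b=0$, gives $\int_{\R^q}W_n\rho\,dt\to0$. This is the claim.

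\emph{Step 4.} Fix smooth functions $\theta_j:M\to[-1,0]$ such that $\theta_j=-1$ outside a compact subset of $U_j$ and $\max_j\theta_j\equiv0$. Choose $\eta$ with $|v_j-u^\eta|<\eps/8$ on $\overline U_j$ for all $j$. Let $v(z)$ be the regularized maximum \cite[I.5]{De}, with parameter $\eps/8$, of the numbers $v_j(z)+\eps\theta_j(z)$ for which $z\in U_j$.

Near $\partial U_j$, the $j$th number is below the largest by at least $3\eps/4$, so it does not affect $v$. Therefore $v$ is smooth, and
$$\omega_v\ge-C\eps\,\omega,\qquad u-\eps\le v\le\eps,$$
with $C$ independent of $\eps$. Near $K$ we have $v=v_0$, so $\omega_v|_K=0$. Since $u\le0$, \eqref{mix} gives $\phi\in\cH_K$ with $\phi\ge u-C\eps$. As $\eps$ is arbitrary, the first assertion follows. The second follows from (E1).
\end{proof}

\section{Main results}

\begin{proof}[Proof of Theorem \ref{flux}]
By a partition of unity we may assume that $\beta$ is supported in the image of one small parametrization $\iota:\Omega\cap\R^d\to K$, where $\Omega\subset\C^d$ is a ball. If $K$ is analytic, extend $\iota$ holomorphically near $\overline\Omega$. If $K$ is generic, use Borel's lemma to extend $\iota$ smoothly so that $\bar\partial\iota$ vanishes to infinite order on $\R^d$. In this case $d\iota$ is onto at real points, and we take $\Omega$ so small that $\iota$ is a submersion near $\overline\Omega$.

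In both cases, for every $\delta>0$,
\begin{equation}\label{ld}
\Prob\big(\|u_N\circ\iota\|_{L^{2d}(\Omega)}\ge\delta\big)\le e^{-cN^{k+1}}.
\end{equation}
In the analytic case this is Lemma \ref{Lp}. In the generic case $k=m$ and $\|u\circ\iota\|_{L^{2d}(\Omega)}\le C\|u\|_{L^{2d}(M)}$, so we apply that lemma to charts of $M$.

Next let $u$ be any smooth $\omega$-psh function. We check that $W=u\circ\iota$ satisfies \eqref{ineq}, with $C$ and $R_b$ independent of $u$. Put $\partial_b=\sum b_j\partial/\partial z_j$, so that $\Delta_b=4\partial_b\bar\partial_b$. In holomorphic coordinates on $M$,
$$\partial_b\bar\partial_bW=\sum_{j,l}(u_{j\bar l}\circ\iota)\,\partial_b\iota^j\,\overline{\partial_b\iota^l}+\text{remainder}.$$
The sum is at least $-C$. Each term of the remainder is a first or second derivative of $u$, with a coefficient containing $\bar\partial_b\iota$, $\partial_b\bar\partial_b\iota$ or a conjugate of these. In the analytic case the remainder is zero. In the generic case the coordinate vector fields of $M$ lift through the submersion $\iota$. The derivatives of $u$ are then fixed differential operators applied to $W$, and the remainder is a flat operator applied to $W$.

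At real points $d\iota$ is complex linear, so $d^cu|_K$ pulls back to $-\frac1{4\pi}\sum_j(\partial W/\partial y_j)\,dx_j$. Lemma \ref{trace} now provides $\delta>0$ such that, for smooth $\omega$-psh $u$,
\begin{equation}\label{det}
\|u\circ\iota\|_{L^{2d}(\Omega)}<\delta\quad\Longrightarrow\quad\Big|\int_Kd^cu\wedge d\beta\Big|\le\Delta .
\end{equation}

Since $L^N$ has no base points, Sard's theorem shows that $\psi_N|_K$ is almost surely transverse to the zero section. Then $d^cu_N$ is integrable on $K$. Apply \eqref{det} to the smooth $\omega$-psh functions $\frac1N\log(|\psi_N|^2+\eps)$ and let $\eps\downarrow0$. By dominated convergence, \eqref{det} holds for $u_N$ too.

Finally, if $f$ represents $\psi_N$ in a local frame, then $d^c\log|f|^2=\frac1{2\pi}d\arg f$. Stokes' theorem on $K$ therefore gives
$$\int_{Z_N\cap K}\beta-N\int_K\omega\wedge\beta=N\int_Kd^cu_N\wedge d\beta .$$
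The theorem follows from \eqref{ld} and \eqref{det}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}(ii)]
Choose a small closed ball in $K$ on which $\omega|_K\not\equiv0$. It has the same value of $k$. Choose $\beta$ supported in its interior with $\int\omega\wedge\beta=1$. Theorem \ref{flux} with $\Delta=\frac12$ gives the upper bound.

Multiplication of sections shows that $\cN_K$ is a subsemigroup of the positive integers, and so it is finitely generated. For each generator fix a section with no zeros on $K$. Their normalized products give, for each $N\in\cN_K$, a section $\sigma\in H_N$ with $\|\sigma\|=1$ and $|\sigma|\ge e^{-aN}$ on $K$, where $a$ is independent of $N$. The event $\sup_K|\psi_N-\sigma|<e^{-aN}$ implies a hole. Its probability is at least $e^{-CN^{k+1}}$ by Proposition \ref{Gauss}(i) and Lemma \ref{small}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}(i)]
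As $\omega|_K=0$, the class $c_1(L|_K)$ is torsion. Triviality of $L^N|_K$ is necessary for $N\in\cN_K$, and for large $N$ it is sufficient by Lemma \ref{state}.

Multiply the section $\sigma$ of that lemma by a constant so that $|\sigma|>A_0$ on $K$. Cover $K$ by $CN^{d/2}$ balls of radius $N^{-1/2}$. By \eqref{half} and Proposition \ref{Gauss}(i),(ii),
$$\Prob(\Hole_{N,K})\ge\Prob\big(\sup_K|\psi_N-\sigma|\le A_0\big)\ge e^{-\|\sigma\|^2}2^{-CN^{d/2}}.$$
This is the lower bound.

For the upper bound, choose $n\ge cN^{d/2}$ points $x_j$ in a fixed compact part of $K\setminus\partial K$, at mutual distances greater than $4N^{-1/2}$. At $x_j$ take orthonormal vectors $e_1,e_2\in T_{x_j}K$, and let
$$Q_j=\{\exp^K_{x_j}(t_1e_1+t_2e_2):|t|\le N^{-1/2}\}.$$
Let $g_j(s)$ be the distance, in the supremum norm on $Q_j$, from $s$ to the set of continuous sections of $L^N|_{Q_j}$ without zeros. Put $G=\sum_jg_j$. On the hole event $G=0$. By \eqref{mean} and the Cauchy--Schwarz inequality, $G$ is $C\sqrt n$-Lipschitz on $H_N$. By Proposition \ref{Gauss}(iii), it now suffices to show that $\mathbb Eg_j\ge c$.

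Fix $N_0$ with $L^{N_0}$ very ample. By isotropy, $e_1$ and $e_2$ are orthonormal for the Hermitian metric. So there are sections $\ell_j\in H_{N_0}$ of uniformly bounded norm that vanish at $x_j$ and satisfy $|\nabla_{e_1}\ell_j|=1$ and $\nabla_{e_2}\ell_j=i\nabla_{e_1}\ell_j$. With $\xi_j$ a unit vector in $L^{N-N_0}_{x_j}$, set
$$p_j=\sqrt N\,\ell_j\otimes P_{N-N_0}(\cdot,x_j)\xi_j .$$
By \eqref{far}, $\|p_j\|\le C$. By \eqref{near}, the second factor has length at least $c$ on $Q_j$. In a suitable unit frame on $Q_j$, the first factor is $\sqrt N(t_1+it_2)+o(1)$. Hence $p_j$ has length at least $c$ and winding number one on $\partial Q_j$, and so $g_j(p_j)\ge c$.

Multiply $p_j$ by a constant to make $g_j(p_j)\ge2A_0$. By \eqref{half} and Proposition \ref{Gauss}(i), the event $\sup_{Q_j}|\psi_N-p_j|\le A_0$ has probability at least $c$. On this event $g_j(\psi_N)\ge A_0$.
\end{proof}

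\begin{proof}[Proof of Theorem \ref{exact}]
(i) Let $\phi\in\cH_K$, and apply Lemma \ref{state} to the metric $he^{-\phi}$, whose curvature is $\omega_\phi$. As above, $\cN_K$ is infinite. After multiplying by a constant we get, for large $N\in\cN_K$, a section $\sigma\in\frac12\mathcal B_N(\phi)$ with $|\sigma|>c_0e^{N\phi/2}$ on $K$. Here $c_0\in(0,\frac12)$ is independent of $N$.

The set $\sigma+c_0\mathcal B_N(\phi)$ lies in the hole event. It also lies in $\mathcal B_N(0)$, where the Gaussian density is at least $e^{-CN^m}$. By (E5),
\begin{equation}\label{lower}
\liminf_{N\in\cN_K}N^{-m-1}\log\Prob(\Hole_{N,K})\ge\sup_{\cH_K}E .
\end{equation}

Put $\hat u_N=u_N-\sup u_N$. We claim that for every closed set $F$ of $\omega$-psh functions with supremum $0$,
\begin{equation}\label{upper}
\limsup N^{-m-1}\log\Prob(\hat u_N\in F)\le\max_FE .
\end{equation}
Let $a>\max_FE$. For each $u\in F$ there is a smooth $\omega$-psh $g>u$ with $E(g)<a$. The set $\{v:v<g\}$ is open by Hartogs' lemma. So $F$ is covered by finitely many such sets, with functions $g_1,\dots,g_l$. If $\hat u_N\in F$ and $\|\psi_N\|\le N^{m+1}$, then $\psi_N\in2N^{m+1}\mathcal B_N(g_j)$ for some $j$. The Gaussian density is at most $1$, so (E5) and Proposition \ref{Gauss}(iv) give \eqref{upper}.

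On the hole event, (R) applies to $\max(\hat u_N,-j)$ for large $j$. Letting $j\to\infty$ shows that $\hat u_N\in\overline{\cH}_K$. Part (i) now follows from \eqref{lower}, from \eqref{upper} with $F=\overline{\cH}_K$, and from Lemma \ref{gap}.

(ii) A maximizer exists by compactness and (E1). Let $u,u'$ be two maximizers, and put $w=(u+u')/2\le0$. Since $\cH_K$ is convex up to constants, $w-\sup w\in\overline{\cH}_K$. By (E1) this forces $E(w)=E(u)=E(u')$. The value at $w$ of the functional in (E3) is then the average of its values at $u$ and $u'$. So both maximize that functional, and $u=u'$.

If $\mathcal U$ is an open neighborhood of $u_K$, the maximum of $E$ on $F=\overline{\cH}_K\setminus\mathcal U$ is less than $E(u_K)$. By \eqref{upper} and part (i), the conditional probability that $\hat u_N\notin\mathcal U$ is at most $e^{-cN^{m+1}}$. Since $\frac1N[Z_N]=\omega+dd^c\hat u_N$, part (ii) follows.

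(iii) Here $k=m$, so the limit is negative by Theorem \ref{order}(ii). In particular $u_K\not\equiv0$. Take a maximizing sequence $\phi_n\in\cH_K$. By (E1) and uniqueness, $\phi_n\to u_K$.

Let $B$ be a small coordinate ball about a point of $\{u_K<0\}\setminus K$. Replace $\phi_n$ in $B$ by the Bedford--Taylor solution \cite{BT} of $\omega_v^m=0$ with the same boundary values. This gives a continuous $\omega$-psh function $\tilde\phi_n\ge\phi_n$. On $B$ it is at most $\sup_{\partial B}\phi_n$ plus the oscillation on $B$ of a local potential of $\omega$. By Hartogs' lemma it is therefore negative on $B$, provided that $B$ is small and $n$ is large.

By (R), $\tilde\phi_n\in\overline{\cH}_K$. It is again a maximizing sequence, so it converges to $u_K$. By (E4), $T_K^m=0$ on $B$.

On $\{u_K>-\eps\}$, the measure $T_K^m$ agrees with the Monge--Amp\`ere measure of $\max(u_K,-\eps)$. This function tends uniformly to $0$ with $\eps$, so $\mathbf 1_{\{u_K=0\}}T_K^m\le\omega^m$. Comparing total masses,
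\[
T_K^m(K)\ge T_K^m(\{u_K<0\})\ge\int_{\{u_K<0\}}\omega^m>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{smooth}]
Write points of $\C^4$ as $(z,w)\in\C^2\times\C^2$, and let $D=D_{1/2}$. Let $\mathcal G$ be a small open neighborhood of $0$ in $C^\infty(D,\C^2)$. For $g\in\mathcal G$ the graph $K_g$ is totally real, and $\omega|_{K_g}$ is nowhere zero. By Fatou's lemma the sets
$$\mathcal G_n=\{g\in\mathcal G:\ \Prob(\Hole_{N,K_g})>\exp(-N^{1+1/n})\text{ for some }N\ge n\}$$
are open. By Baire's theorem it suffices to show that they are dense.

Holomorphic polynomials in $z$ are dense in $C^\infty(D)$. So fix a polynomial map $g^0\in\mathcal G$ of degree at most $e$, with $e\ge1$. For a polynomial $p$ of degree at most $N-e$, put $\hat p=p\,(1+|z|^2+|w|^2)^{-(N-e)/2}$. If $\|p\|\le N^3$, Cauchy's estimates on balls of radius $1/N$ bound the $r$th derivatives of $\hat p$ by $C_rN^{r+3}$ on bounded sets.

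There is a pair $p=(p_1,p_2)$ of such polynomials with $|\hat p|\ge N^{-6}$ on $K_{g^0}$. Indeed, choose them independently at random. An $N^{-11}$-net of $K_{g^0}$ has $O(N^{22})$ points, and at each of them $\Prob(|\hat p|<2N^{-6})=O(N^{-24})$.

Given $r$, take $A=r+23$ and set
$$g(z)=g^0(z)+N^{-A}\,\overline{\hat p(z,g^0(z))},\qquad\sigma=\sum_{j=1}^2\big(w_j-g_j^0(z)\big)p_j\in H_N .$$
Then $g\to g^0$ in $C^r$ as $N\to\infty$. Also $\|\sigma\|\le N^C$, and on $K_g$
$$|\sigma|\ge cN^{-A}\big(N^{-12}-CN^{10-A}\big).$$
So $\sigma/\|\sigma\|$ has length at least $N^{-C}$ on $K_g$.

Consider the sections vanishing to order $\lceil\log^2N\rceil$ at the $O(N)$ points of a $cN^{-1/2}$-net of $K_g$, with $c$ small. They form a subspace of codimension $O(N\log^8N)$. Schwarz's lemma, in the frames used for \eqref{mean}, gives $\sup_{K_g}|s|\le C2^{-\log^2N}\|s\|$ on this subspace. Lemma \ref{small}(i) with $\eps=N^{-C}$, and Proposition \ref{Gauss}(i), now give
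$$\Prob(\Hole_{N,K_g})\ge\exp(-CN\log^9N).$$
Hence $g\in\mathcal G_n$ for large $N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGM} D. Auroux, D. Gayet and J.-P. Mohsen, Symplectic hypersurfaces in the complement of an isotropic submanifold, \emph{Math. Ann.} 321 (2001).
\bibitem{BT} E. Bedford and B. A. Taylor, The Dirichlet problem for a complex Monge--Amp\`ere equation, \emph{Invent. Math.} 37 (1976).
\bibitem{BB} R. Berman and S. Boucksom, Growth of balls of holomorphic sections and energy at equilibrium, \emph{Invent. Math.} 181 (2010).
\bibitem{BBEGZ} R. Berman, S. Boucksom, P. Eyssidieux, V. Guedj and A. Zeriahi, K\"ahler--Einstein metrics and the K\"ahler--Ricci flow on log Fano varieties, \emph{J. Reine Angew. Math.} 751 (2019).
\bibitem{BBGZ} R. Berman, S. Boucksom, V. Guedj and A. Zeriahi, A variational approach to complex Monge--Amp\`ere equations, \emph{Publ. Math. IH\'ES} 117 (2013).
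\bibitem{BK} Z. B\l ocki and S. Ko\l odziej, On regularization of plurisubharmonic functions on manifolds, \emph{Proc. Amer. Math. Soc.} 135 (2007).
\bibitem{BPU} D. Borthwick, T. Paul and A. Uribe, Legendrian distributions with applications to relative Poincar\'e series, \emph{Invent. Math.} 122 (1995).
\bibitem{BGS} B. Boudreaux, P. Gupta and R. Shafikov, Hypersurface convexity and extension of K\"ahler forms, arXiv:2310.02132.
\bibitem{De} J.-P. Demailly, \emph{Complex Analytic and Differential Geometry}, online book.
\bibitem{DGW} T.-C. Dinh, S. Ghosh and H. Wu, Hole event for random holomorphic sections on compact Riemann surfaces, preprint (2024).
\bibitem{DS} J. Duval and N. Sibony, Polynomial convexity, rational convexity, and currents, \emph{Duke Math. J.} 79 (1995).
\bibitem{GN} S. Ghosh and A. Nishry, Gaussian complex zeros on the hole event: the emergence of a forbidden region, \emph{Comm. Pure Appl. Math.} 72 (2019).
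\bibitem{Gu} V. Guedj, Approximation of currents on complex manifolds, \emph{Math. Ann.} 313 (1999).
\bibitem{GZ} V. Guedj and A. Zeriahi, The weighted Monge--Amp\`ere energy of quasiplurisubharmonic functions, \emph{J. Funct. Anal.} 250 (2007).
\bibitem{Ho} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.
\bibitem{MM} X. Ma and G. Marinescu, \emph{Holomorphic Morse Inequalities and Bergman Kernels}, Birkh\"auser, 2007.
\bibitem{MM2} X. Ma and G. Marinescu, Exponential estimate for the asymptotics of Bergman kernels, \emph{Math. Ann.} 362 (2015).
\bibitem{MV} G. Marinescu and D.-V. Vu, A survey on asymptotic equilibrium distribution of zeros of random holomorphic sections, arXiv:2504.15083.
\bibitem{NS} F. Nazarov and M. Sodin, On the number of nodal domains of random spherical harmonics, \emph{Amer. J. Math.} 131 (2009).
\bibitem{Ni} A. Nishry, Asymptotics of the hole probability for zeros of random entire functions, \emph{Int. Math. Res. Not.} (2010).
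\bibitem{Ro} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, \emph{Far East J. Theor. Stat.} 48 (2014).
\bibitem{SZZ} B. Shiffman, S. Zelditch and S. Zrebiec, Overcrowding and hole probabilities for random zeros on complex manifolds, \emph{Indiana Univ. Math. J.} 57 (2008).
\bibitem{ST} M. Sodin and B. Tsirelson, Random complex zeroes III. Decay of the hole probability, \emph{Israel J. Math.} 147 (2005).
\bibitem{ZZ} O. Zeitouni and S. Zelditch, Large deviations of empirical measures of zeros of random polynomials, \emph{Int. Math. Res. Not.} (2010).
\bibitem{Zh} J. Zhu, Hole probabilities of SU($m+1$) Gaussian random polynomials, \emph{Anal. PDE} 7 (2014).
\bibitem{Zr} S. Zrebiec, The order of the decay of the hole probability for Gaussian random SU($m+1$) polynomials, arXiv:0704.2733.
\end{thebibliography}

\end{document}
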